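\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\GAP}{\mathrm{GAP}}
\newcommand{\Ts}{T_{\sigma}}

\title{A Short Proof of the Last-Iterate Rates of\\
Adaptively Perturbed Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the last-iterate convergence rates of
{\it Adaptively Perturbed Mirror Descent} (APMD) in smooth monotone games.
Abe, Ariu, Sakamoto, and Iwasaki obtained the rates $\Oh(\ln T/\sqrt{T})$ with
full feedback and $\Oh(\ln T/T^{1/10})$ with noisy feedback. We derive both by
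bounding the distance from the iterates to a single deterministic sequence, the
exact proximal point sequence. The argument needs two elementary lemmas. With
the original assumptions and parameters, it gives the sharper rates
$\Oh(\sqrt{\ln T/T})$ and $\Oh(1/T^{1/10})$. It also shows that a shorter update
interval improves the noisy rate of the same algorithm to $\Oh(1/T^{1/6})$.
\end{abstract}

\section{Introduction}
This study concerns learning in monotone games, a class that contains
concave-convex games and zero-sum polymatrix games. Gradient dynamics in such
games can circle an equilibrium forever. One therefore looks for algorithms with
{\it last-iterate convergence}, meaning that the strategies actually played
approach equilibrium, preferably even when gradients are observed with noise.

Adaptively Perturbed Mirror Descent (APMD), due to \citet{abe2024}, is one such
algorithm. It pulls each player toward a {\it slingshot} strategy, which is reset
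to the current strategy every $\Ts$ iterations. The main result of that paper
treats the squared $\ell^2$-distance and has two parts. The gap function after
$T$ iterations is $\Oh(\ln T/\sqrt{T})$ with full feedback (their Theorem~4.1),
and $\Oh(\ln T/T^{1/10})$ in expectation with noisy feedback (their Theorem~4.5).

Their proof studies the residual of each slingshot, that is, its distance to the
equilibrium of the game perturbed around it. It shows that the residuals are
almost decreasing and almost square-summable, and then controls a double sum of
errors, once for each feedback model. The general theory of inexact fixed-point
iterations in \citet{liang2016} follows the same plan.

We avoid these approximate estimates. Let $z^0,z^1,\dots$ be the slingshots that
would arise if every perturbed game were solved exactly. This is the classical
proximal point sequence, and its gap is bounded in a few lines with no error
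terms. The gap function is Lipschitz, so it remains to show that APMD stays near
this sequence. For that it suffices to expand one square.

Our contributions are as follows. First, we prove both parts of the result from
Brouwer's theorem and basic properties of projections. Our bounds imply the formal
versions of the original theorems, including their explicit constants
(Appendix~\ref{sec:constants}). Second, we show that the errors of successive
intervals under noisy feedback add up {\it in mean square}. This gives the rate
$\Oh(1/T^{1/6})$, which to our knowledge is new for APMD. Finally, our bounds
cover horizons that fall between two slingshot updates. Several ingredients are
classical, and Section~\ref{sec:related} gives their sources.

\section{Preliminaries}
\paragraph{Monotone games.}
Each of $N$ players has a nonempty compact convex strategy space
$\X_i\subseteq\mathbb{R}^{d_i}$ and a differentiable payoff function $v_i$ on
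$\X=\prod_i\X_i$. Write $V=(\nabla_{\pi_i}v_i)_{i=1}^N$, and let $\|\cdot\|$ be
the $\ell^2$-norm. The game is monotone and smooth: for all $x,x'\in\X$,
\begin{equation}
\label{eq:game}
\langle V(x)-V(x'),x-x'\rangle\le 0,\qquad \|V(x)-V(x')\|\le L\|x-x'\|.
\end{equation}
Let $D$ be the diameter of $\X$, let $\zeta$ bound $\|V\|$ on $\X$, and put
$\Lambda=LD+\zeta$.

\paragraph{Projections.}
The Euclidean projection $P$ onto $\X$ is nonexpansive. For $x\in\X$, a vector
$g$, and $\eta>0$,
\begin{equation}
\label{eq:proj}
x=P(x+\eta g)\quad\Longleftrightarrow\quad
\langle g,y-x\rangle\le 0\ \text{ for all }y\in\X.
\end{equation}
If $W$ is a continuous vector field on $\X$, then $x\mapsto P(x+W(x))$ has a fixed
point by Brouwer's theorem. Thus some $x\in\X$ satisfies both sides of
\eqref{eq:proj} with $g=W(x)$.

\paragraph{Nash equilibrium and gap function.}
The gap function is $\GAP(x)=\max_{y\in\X}\langle V(x),y-x\rangle\ge0$. Its zeros
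are the Nash equilibria, and the choice $W=V$ above provides one, denoted by
$\pi^*$. The identity
$\langle V(x),y-x\rangle-\langle V(x'),y-x'\rangle
=\langle V(x)-V(x'),y-x\rangle+\langle V(x'),x'-x\rangle$
gives
\begin{equation}
\label{eq:lip}
\GAP(x)\le\GAP(x')+\Lambda\|x-x'\|\qquad\text{for all }x,x'\in\X.
\end{equation}

\paragraph{Problem setting.}
Play starts from a fixed $\pi^0\in\X$. At iteration $t$, the players choose
$\pi^t$ and each observes her own block of $V(\pi^t)+\xi^t$. Let $\F_t$ be
generated by the observations before iteration $t$. With {\it noisy feedback},
$\E[\xi_i^t\mid\F_t]=0$ and $\E[\|\xi_i^t\|^2\mid\F_t]\le C^2$ for each player
$i$. {\it Full feedback} is the case $\xi^t=0$, $C=0$.

\section{Adaptively Perturbed Mirror Descent}
\subsection{The Update Rule}
Fix a perturbation strength $\mu>0$ and an integer update interval $\Ts\ge1$.
With the squared $\ell^2$-distance as both regularizer and perturbation, APMD is
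\begin{equation}
\label{eq:apmd}
\pi^{t+1}=P\Big(\pi^t+\eta_t\big(V(\pi^t)+\xi^t-\mu(\pi^t-\sigma^k)\big)\Big),
\qquad k=\lfloor t/\Ts\rfloor,\quad \sigma^k=\pi^{k\Ts}.
\end{equation}
Here $\eta_t>0$ is the learning rate and $\sigma^k$ is the slingshot. For a
horizon $T\ge1$ we write
\[
T=(K-1)\Ts+\tau,\qquad K=\lceil T/\Ts\rceil,\qquad 1\le\tau\le\Ts.
\]
The proofs of \citet{abe2024} take $\pi^T$ to be a slingshot, which is the case
$\tau=\Ts$.

\subsection{The Exact Slingshot Sequence}
For $z\in\X$, let $Jz\in\X$ be an equilibrium of the game perturbed around $z$:
\begin{equation}
\label{eq:J}
\langle V(Jz)-\mu(Jz-z),\,y-Jz\rangle\le0\qquad\text{for all }y\in\X.
\end{equation}
It exists by the choice $W(x)=V(x)-\mu(x-z)$ above. Add \eqref{eq:J} for $z$ with
$y=Jz'$ to \eqref{eq:J} for $z'$ with $y=Jz$. By monotonicity,
$\langle (z-Jz)-(z'-Jz'),\,Jz-Jz'\rangle\ge0$. The two vectors in this inner
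product sum to $z-z'$, so
\begin{equation}
\label{eq:firm}
\|Jz-Jz'\|^2+\|(z-Jz)-(z'-Jz')\|^2\le\|z-z'\|^2.
\end{equation}
Hence \eqref{eq:J} has only one solution, $J$ is nonexpansive, and
$J\pi^*=\pi^*$. We compare APMD with the deterministic sequence
\[
z^0=\pi^0,\qquad z^{k+1}=Jz^k.
\]

\section{Last-Iterate Convergence Rates}
\subsection{Full Feedback Setting}
We begin with exact gradients and a constant learning rate.

\begin{theorem}
\label{thm:full}
Suppose that $\eta_t=\eta\in(0,\mu/(L+\mu)^2]$ and $\Ts\ge 3\ln T/(\eta\mu)$.
With full feedback,
\[
\GAP(\pi^T)\le(\mu D+4\Lambda)\,D\,\sqrt{\Ts/T}.
\]
In particular, if also $\Ts=\Oh(\ln T)$, then $\GAP(\pi^T)=\Oh(\sqrt{\ln T/T})$.
\end{theorem}

The conditions on $\eta$ and $\Ts$ are both weaker than those in the formal
statement of the original result \citep[Theorem~B.1]{abe2024}.

\subsection{Proof of Theorem~\ref{thm:full}}
The first two steps apply to both feedback models.

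\paragraph{(1) The gap near the exact sequence.}
We use the classical proximal point estimate \citep{brezis1978}, with its usual
proof.

\begin{lemma}
\label{lem:exact}
For every $K\ge1$, we have $\|z^K-z^{K-1}\|\le D/\sqrt K$, and every $x\in\X$
satisfies
\[
\GAP(x)\le\frac{\mu D^2}{\sqrt K}+\Lambda\|x-z^K\|.
\]
\end{lemma}
\begin{proof}
Taking $z=z^k$ and $z'=\pi^*$ in \eqref{eq:firm} gives
$\|z^{k+1}-z^k\|^2\le\|z^k-\pi^*\|^2-\|z^{k+1}-\pi^*\|^2$. So the squared step
lengths sum to at most $D^2$. They are nonincreasing because $J$ is nonexpansive,
which proves the first claim. By \eqref{eq:J},
$\GAP(z^K)\le\mu D\|z^K-z^{K-1}\|$. The second claim now follows from
\eqref{eq:lip}.
\end{proof}

\paragraph{(2) One iteration of APMD.}
We measure the distance to $Jz$, where $z$ is allowed to differ from the
slingshot in use.

\begin{lemma}
\label{lem:step}
Let $z\in\X$ be nonrandom and $k=\lfloor t/\Ts\rfloor$. With $u=\pi^t-Jz$ and
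$w=\sigma^k-z$,
\[
\E\big[\|\pi^{t+1}-Jz\|^2\mid\F_t\big]
\le\|u\|^2-2\eta_t\mu\langle u,u-w\rangle
+\eta_t^2\Big(\big((L+\mu)\|u\|+\mu\|w\|\big)^2+NC^2\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:proj} and \eqref{eq:J},
$Jz=P\big(Jz+\eta_t(V(Jz)-\mu(Jz-z))\big)$. Compare this with \eqref{eq:apmd}.
Since $P$ is nonexpansive,
\[
\|\pi^{t+1}-Jz\|^2\le\|u+\eta_th+\eta_t\xi^t\|^2,
\qquad h=V(\pi^t)-V(Jz)-\mu(u-w).
\]
The vectors $u$ and $h$ are $\F_t$-measurable, so the right side has conditional
expectation at most $\|u\|^2+2\eta_t\langle u,h\rangle+\eta_t^2(\|h\|^2+NC^2)$.
Finally, \eqref{eq:game} gives $\langle u,h\rangle\le-\mu\langle u,u-w\rangle$ and
$\|h\|\le(L+\mu)\|u\|+\mu\|w\|$.
\end{proof}

\paragraph{(3) The distance to the exact sequence.}
With full feedback nothing is random, so we may take $z=\sigma^k$ in
Lemma~\ref{lem:step}. Then $w=0$, and each iteration multiplies the squared
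distance to $J\sigma^k$ by at most $1-2\eta\mu+\eta^2(L+\mu)^2\le1-\eta\mu$. Thus
\begin{equation}
\label{eq:contract}
\|\pi^{k\Ts+s}-J\sigma^k\|\le e^{-\eta\mu s/2}\,\|\sigma^k-J\sigma^k\|
\qquad(0\le s\le\Ts).
\end{equation}
Taking $s=\Ts$ and using that $J$ is nonexpansive, we get
\[
\|\sigma^{k+1}-z^{k+1}\|
\le\|\sigma^{k+1}-J\sigma^k\|+\|J\sigma^k-Jz^k\|
\le DT^{-3/2}+\|\sigma^k-z^k\|.
\]
Since $\sigma^0=z^0$ and $K\le T$, it follows that
$\|\sigma^k-z^k\|\le D/\sqrt K$ for all $k\le K$. To include an unfinished last
interval, put $p=J\sigma^{K-1}$, so that $\|p-z^K\|\le D/\sqrt K$. By
\eqref{eq:contract}, $\|\pi^T-p\|\le\|\sigma^{K-1}-p\|$. Therefore
\[
\|\pi^T-z^K\|
\le\|\sigma^{K-1}-z^{K-1}\|+\|z^{K-1}-z^K\|+2\|p-z^K\|
\le\frac{4D}{\sqrt K}.
\]
Lemma~\ref{lem:exact} and $K\ge T/\Ts$ complete the proof. \qed

\subsection{Noisy Feedback Setting}
With noise we use the learning rates of \citet{abe2024}, which restart at each
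slingshot update:
\begin{equation}
\label{eq:rates}
\eta_{k\Ts+s}=\alpha_s\quad(0\le s<\Ts),\qquad\text{where}\quad
\alpha_s=\frac{1}{\kappa s+2\theta},\quad
\kappa=\frac{\mu}{2},\quad\theta=\frac{3\mu^2+8L^2}{2\mu}.
\end{equation}

\begin{theorem}
\label{thm:noisy}
Let $B=\sqrt{4(L+\mu)^2D^2+NC^2}$. With noisy feedback and the learning rates
\eqref{eq:rates}, for all $T,\Ts\ge1$,
\begin{equation}
\label{eq:noisy}
\E[\GAP(\pi^T)]\le\frac{\mu D^2}{\sqrt K}
+\frac{\Lambda B}{\kappa}\sqrt{\frac{K-1}{\Ts}+\frac1\tau}.
\end{equation}
In particular, if $\tau=\Ts$, then
\begin{equation}
\label{eq:noisy_end}
\E[\GAP(\pi^T)]\le\mu D^2\sqrt{\frac{\Ts}{T}}
+\frac{\Lambda B}{\kappa}\cdot\frac{\sqrt T}{\Ts},
\end{equation}
which is $\Oh(1/T^{1/10})$ for $\Ts=\Theta(T^{4/5})$ and $\Oh(1/T^{1/6})$ for
$\Ts=\Theta(T^{2/3})$.
\end{theorem}

For the original choice $\Ts=\Theta(T^{4/5})$, the bound \eqref{eq:noisy} is
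$\Oh(1/T^{1/10})$ as soon as $\tau\ge T^{1/5}$. Some condition on $\tau$, such as
the convention $\tau=\Ts$ of the original proof, is necessary because the learning
rate restarts.

\begin{example}
Take one player with $\X=[-1,1]$, $V(x)=-x$, $L=\mu=1$, and independent uniform
signs $\xi^t$. Then $\alpha_0=1/11$ and $\GAP(x)=|x|+x^2$. If $\tau=1$, then
$\pi^T=(10\sigma^{K-1}+\xi^{T-1})/11$, so $\E[\GAP(\pi^T)]\ge1/11$ however large
$T$ is.
\end{example}

\subsection{Proof of Theorem~\ref{thm:noisy}}
This time we take $z=z^k$ in Lemma~\ref{lem:step}, so that the iterates are
compared directly with $z^{k+1}$. Fix $k$, and define the error added during the
first $s$ iterations of interval $k$ by
\[
a_s=\E\|\pi^{k\Ts+s}-z^{k+1}\|^2-\E\|\sigma^k-z^k\|^2.
\]
We have $2\langle u,u-w\rangle\ge\|u\|^2-\|w\|^2$ and $\|u\|,\|w\|\le D$. Taking
expectations in the lemma and subtracting $\E\|w\|^2$ from both sides therefore
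gives
\begin{equation}
\label{eq:rec}
a_{s+1}\le(1-\mu\alpha_s)\,a_s+\alpha_s^2B^2\qquad(1\le s<\Ts).
\end{equation}

We claim that $a_s\le B^2\alpha_s/\kappa$ for $1\le s\le\Ts$. This holds for
$s=1$, because $a_1\le D^2$ and
$\kappa/\alpha_1=\frac74\mu^2+4L^2\le4(L+\mu)^2$. Suppose that it holds for some
$s<\Ts$. Since $\mu=2\kappa$ and $\mu\alpha_s\le1/3$, \eqref{eq:rec} yields
\[
a_{s+1}\le\frac{B^2}{\kappa}\,\alpha_s(1-\kappa\alpha_s)
\le\frac{B^2}{\kappa}\cdot\frac{\alpha_s}{1+\kappa\alpha_s}
=\frac{B^2}{\kappa}\,\alpha_{s+1},
\]
which proves the claim.

In particular, $a_s\le B^2/(\kappa^2s)$. Sum this over the first $K-1$ intervals,
with $s=\Ts$, and the last interval, with $s=\tau$. The sum telescopes, and
$\sigma^0=z^0$, so
\[
\E\|\pi^T-z^K\|^2\le\frac{B^2}{\kappa^2}\left(\frac{K-1}{\Ts}+\frac1\tau\right).
\]
Lemma~\ref{lem:exact} and Jensen's inequality give \eqref{eq:noisy}. When
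$\tau=\Ts$, we have $K=T/\Ts$, which gives \eqref{eq:noisy_end}. \qed

\section{Related Literature}
\label{sec:related}
The closest work is \citet{abe2024}, which builds on the anchor updates of
\citet{perolat2021}. The algorithm, the learning rates \eqref{eq:rates}, and the
computation behind \eqref{eq:lip} come from that paper. It also contains a version
of the standard contraction \eqref{eq:contract}. \citet{abe2025} modify the
perturbation and obtain the rates $\tilde{\Oh}(1/T)$ and $\tilde{\Oh}(1/T^{1/7})$
through an approximately decreasing potential function. The threshold
$\mu/(L+\mu)^2$ for the learning rate appears there. The view of anchor updates as
approximate proximal point steps is also known; see \citet{isobe2025} for mean
field games.

The map $J$ is a resolvent. Inequality \eqref{eq:firm} and the step length bound
in Lemma~\ref{lem:exact} belong to the classical theory of the proximal point
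method \citep{rockafellar1976,brezis1978}. Comparing an inexact orbit of a
nonexpansive map with an exact one, as in step~(3), is a standard device of that
theory. The induction that solves \eqref{eq:rec} is standard in stochastic
approximation \citep{nemirovski2009}.

For noisy feedback, tracking a deterministic sequence in mean square is used by
\citet{sohrabi2026}, \citet{zheng2026}, and \citet{kim2026}. Their reference
sequence is the noiseless run of an algorithm with a fixed anchor, so the two runs
share that anchor. In APMD the anchor is random and carries all earlier errors.
What we add is the comparison with the proximal point sequence through the
mismatch $w$ in Lemma~\ref{lem:step}, which passes the inherited mean square error
to the next interval with coefficient exactly one. If one interval has accuracy
$\varepsilon\approx\Ts^{-1/2}$, the residual arguments of \citet{liang2016} and
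\citet{abe2024} bound the squared residual by $\Oh(1/K+K\varepsilon)$. The
corresponding bound here is $\Oh(1/K+K\varepsilon^2)$, which accounts for the
change of exponent from $1/10$ to $1/6$.

Other algorithms have faster rates. With full feedback, \citet{cai2023} attain
$\Oh(1/T)$. With noisy feedback, methods whose regularization tends to zero attain
$\Oh(1/T^{1/4})$, both for a known horizon \citep{ito2026,zheng2026} and for an
unknown one \citep{kim2026}. These results do not cover APMD with a constant
perturbation strength and a moving slingshot.

\section{Conclusion}
Both last-iterate rates of APMD follow from the fact that its iterates stay close
to the exact proximal point sequence. Like the theorems it reproves, the argument
is Euclidean. We have not revisited the asymptotic results of \citet{abe2024} for
other divergences, where \eqref{eq:firm} is unavailable. We also leave open whether
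the exponent $1/6$ is tight for APMD with a constant perturbation strength.

\appendix
\section{Comparison with the Original Formal Theorems}
\label{sec:constants}
This appendix is not needed for the rates. It checks that our bounds imply the
explicit bounds in Theorems~B.1 and~B.6 of \citet{abe2024}. In those statements
$c\ge1$ is a constant, and the strong convexity parameter is $\rho=1$.

\subsection{Full Feedback Setting}
Put $\lambda=-\ln(1-\eta\mu/2)$ and $\ell=(6\ln T+2\ln64)/\lambda$. Theorem~B.1
assumes $0<\eta<2\mu/(3\mu^2+8L^2)$ and $\Ts=c\max(\ell,1)$. Since
\[
3\mu^2+8L^2-2(L+\mu)^2=(\mu-2L)^2+2L^2\ge0,
\]
we have $\eta\le\mu/(L+\mu)^2$. Then $\eta\mu\le1$, so $\lambda\le\eta\mu$ and
$\Ts\ge6\ln T/(\eta\mu)$. Hence Theorem~\ref{thm:full} applies. The bound asserted
in Theorem~B.1 is
\[
\frac{2\sqrt2\,c\,(\mu D+\Lambda)(\ell+1)}{\sqrt T}\sqrt{D(8D+\zeta/\mu)}
\ \ge\ 8(\mu D+\Lambda)D\,\frac{\Ts}{\sqrt T},
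\]
which is at least the bound of Theorem~\ref{thm:full}.

\subsection{Noisy Feedback Setting}
Theorem~B.6 uses the learning rates \eqref{eq:rates} and $\Ts=c(T^{4/5}+2)$, and
its proof takes $\tau=\Ts$. Its noise assumption is stated for $t\ge1$, which is
all that \eqref{eq:rec} uses. Put $m=2\theta/\kappa-1=5+16L^2/\mu^2$. After
nonnegative terms are dropped, the bound it asserts becomes
\begin{equation}
\label{eq:old}
\frac{\sqrt{6c}\,\mu D^2+\Lambda\sqrt S}{T^{1/10}},\qquad
S=mD^2+\frac{NC^2}{\kappa^2}\ln\Big(1+\frac{T}{m+1}\Big).
\end{equation}
If $T\le m^5$, this is at least $\Lambda D\ge\zeta D$, which bounds the gap
everywhere on $\X$. If $T>m^5$, the logarithm is at least $1$ and $T^{2/5}\ge25$,
so
\[
\frac{B^2}{\kappa^2}=16\Big(1+\frac L\mu\Big)^2D^2+\frac{NC^2}{\kappa^2}
\le7S\le T^{2/5}S.
\]
Since $T^{4/5}\le\Ts\le3cT^{4/5}$, the right side of \eqref{eq:noisy_end} is then
at most $(\sqrt{3c}\,\mu D^2+\Lambda\sqrt S)/T^{1/10}$, and hence at most the bound
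in \eqref{eq:old}.

\end{document}
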